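# A sharp mixing threshold for online inference with stochastic gradient descent under reversible state-dependent Markovian sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the data must mix for stochastic gradient descent (SGD) with step sizes $\eta k^{-a}$ to support online inference, when the transition kernel of the data depends on the current iterate. Mixing is required only of the stationary chains obtained by freezing the parameter; no drift or minorization condition is imposed. We assume bounded iterates, bounded Lipschitz gradients, a strongly monotone mean field that is smooth at its zero, kernels and stationary log-densities that are Lipschitz in the parameter, and an initial state with bounded density.

For reversible kernels with strong mixing coefficients $O(\exp(-cn^{\zeta}))$, the threshold is exactly $\zeta=1-a$. Above it, SGD converges. If also $a>1/2$, the averaged iterate is asymptotically normal and the online batch-means estimator has error $n^{-(1-a)/4}$ up to logarithms. At the threshold, SGD can be inconsistent and its confidence intervals can have arbitrarily small coverage, even for a scalar mean whose stationary law does not depend on the parameter. State-independent sampling has no such threshold. Without reversibility, we prove that $\zeta>2(1-a)/a$ suffices and that $\zeta=\min\{1,2(1-a)\}$ does not.

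## 1 Introduction

To fit a parameter $\theta\in\mathbb R^d$ to a stream $x_1,x_2,\dots$ under a loss $F(\theta;x)$, SGD runs the recursion

$$\theta_k=\theta_{k-1}-\eta_kH(\theta_{k-1},x_k),\qquad H=\nabla F,\quad \eta_k=\eta k^{-a},\quad 0<a<1. \tag{1.1}$$

For i.i.d. data, a smooth strongly convex objective and $a>1/2$, Polyak and Juditsky (1992) showed that $\bar\theta_n=n^{-1}\sum_{k=1}^n\theta_k$ satisfies

$$\sqrt n\,(\bar\theta_n-\theta^*)\xrightarrow{d}N(0,\Sigma),\qquad \Sigma=A^{-1}SA^{-\top}. \tag{1.2}$$

Here $A$ is the Jacobian of the mean gradient at the target $\theta^*$, and $S$ is the covariance of the gradient noise.

The matrix $\Sigma$ can be estimated online from the iterates. Fix $\beta>1/(1-a)$. Let $t_i$ be the largest integer of the form $\lfloor m^\beta\rfloor$, $m\ge1$, that does not exceed $i$, and put $l_i=i-t_i+1$. The overlapping batch-means estimator of Zhu, Chen and Wu (2023) is

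$$\hat\Sigma_n=\frac{\sum_{i=1}^n\big(\sum_{k=t_i}^i\theta_k-l_i\bar\theta_n\big)\big(\sum_{k=t_i}^i\theta_k-l_i\bar\theta_n\big)^\top}{\sum_{i=1}^nl_i}. \tag{1.3}$$

With $z$ a normal quantile, it gives the following interval for $w^\top\theta^*$:

$$w^\top\bar\theta_n\pm z\,(w^\top\hat\Sigma_nw/n)^{1/2}. \tag{1.4}$$

Roy and Balasubramanian (2023) studied (1.3) for Markovian data, including data whose kernel depends on the iterate. Up to logarithms, their bounds for state-dependent and state-independent sampling coincide, and approach $n^{-1/8}$ as $a\downarrow1/2$. This suggests that feedback from the learner to the data costs nothing.

Their analysis assumes geometric drift and minorization, with one drift function for all parameter values. That assumption does two jobs. It makes each frozen chain mix, and it prevents a moving parameter from steering the data into rarely visited states. Only the first property describes how the environment behaves under a fixed deployed model. We therefore ask:

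> How fast must the frozen chains mix for (1.2)–(1.4) to remain valid under state-dependent sampling?

### 1.1 SGD under Markovian Sampling

The data take values in a standard Borel space. Given the past $\mathcal F_{k-1}$, we draw $x_k\sim P_{\theta_{k-1}}(x_{k-1},\cdot)$ and apply (1.1). Each kernel $P_\theta$ has an invariant probability $\pi_\theta$. The target $\theta^*$ is the zero of the mean field $h(\theta)=\int H(\theta,x)\,\pi_\theta(dx)$. The chain is never restarted.

We measure mixing by

$$\alpha(n)=\sup_{\theta\in\Theta}\ \sup_{|f|,|g|\le1}\big|\pi_\theta(f\,P_\theta^ng)-\pi_\theta f\ \pi_\theta g\big|,$$

where $\Theta$ is the parameter set. Up to a factor of four, this is the largest strong mixing coefficient among the frozen stationary chains. With $\pi=\pi_{\theta^*}$, $P=P_{\theta^*}$ and $\xi=H(\theta^*,\cdot)$, the matrix $S$ in (1.2) becomes

$$S=\pi(\xi\xi^\top)+\sum_{j\ge1}\pi\big(\xi(P^j\xi)^\top+(P^j\xi)\xi^\top\big).$$

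### 1.2 Motivating Application

In strategic classification, a learner publishes a classifier and a population gradually adapts to it (Li and Wai, 2022). The point $\theta^*$ is then a performatively stable point (Perdomo et al., 2020). If agents become entrenched in their habits, the population can relax more slowly than geometrically. The state $x_k$ may include such hidden variables, since SGD uses only $H(\theta_{k-1},x_k)$. Reversible kernels arise from logit-response dynamics in potential games, and from Metropolis samplers when the data are simulated.

### 1.3 Our Contributions

**Informal Statement.** *Assume the boundedness, smoothness and monotonicity conditions of Section 2, and let $1/2<a<1$. Suppose that $\alpha(n)\le C\exp(-cn^\zeta)$ with $\zeta>0$. Then the validity of (1.2)–(1.4) depends on $\zeta$ as follows.*

| Sampling | Valid for every model if | SGD is inconsistent for some model if |
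|---|---|---|
| State-independent | $\zeta>0$ | never |
| State-dependent, reversible | $\zeta>1-a$ | $\zeta\le1-a$ |
| State-dependent, general | $\zeta>2(1-a)/a$ | $\zeta\le2(1-a)$ |

The middle row is our main result. Since $\sum_{k\le n}\eta_k\asymp n^{1-a}$, it compares $\log(1/\alpha(n))$ with the accumulated step size. It has three consequences.

- **Feedback changes how much mixing is needed.** One model mixes faster than every polynomial, yet SGD is inconsistent in it for every $a<1$.
- **The step-size exponent decides consistency.** A fixed model can satisfy (1.2) for exponents above a critical value and make SGD inconsistent below it. Taking $a$ near $1/2$, which gives the best bound for (1.3), is therefore unsafe under slow mixing.
- **Above the threshold, drift and minorization are unnecessary.** We prove directly that the algorithm cannot steer the data into very rare sets.

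### 1.4 Prior works on inference for SGD

Batch means for SGD were introduced by Chen et al. (2020) and made fully online by Zhu, Chen and Wu (2023). For i.i.d. data, Ni and Huo (2026) and Wei et al. (2026) obtain faster rates with modified estimators. We keep the estimator (1.3) and do not try to improve its rate. For data that do not react to the learner, inference is known to be possible under polynomial mixing (Liu, Chen and Shang, 2023). The first row of the table is included only for comparison.

For state-dependent data, the standard tool is the Poisson equation (Benveniste, Métivier and Priouret, 1990; Andrieu, Moulines and Priouret, 2005; Liang, 2010). The closest positive results are those of Atchadé and Fort (2010) and Fort (2015). They allow subgeometric chains, but assume a common drift function or moment bounds along the adaptive trajectory. They do not need reversibility or Lipschitz stationary log-densities, so their hypotheses and ours are not nested.

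Our key estimate is a polynomial version of the containment condition of Roberts and Rosenthal (2007). The closest negative result is the transient adaptive Gibbs sampler of Łatuszyński, Roberts and Rosenthal (2013); see also Craiu et al. (2015). To our knowledge, a threshold relating the mixing rate to the step size has not been identified before.

The proofs borrow several ideas. Approximate preservation of phase-space volume underlies the averaging theorem of Anosov (1960). Passing from a decay rate to a one-step inequality is the idea behind weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022). Our reversible example is a feedback ratchet of the kind studied in physics (Toyabe et al., 2010).

## 2 Main Results

We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for $L^p$ norms. Constants $C,c>0$, and those implicit in $\lesssim$, may depend on the model (including $d$), the step sizes and $\beta$, but not on $n$. Fix $L\ge1$.

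**Assumption 2.1.** The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\theta_0\in\Theta$. Each map $\theta\mapsto\theta-\eta_kH(\theta,x)$ sends $\Theta$ into itself. On $\Theta$ we have $|H|\le L$, and each $H(\cdot,x)$ has Lipschitz constant at most $\min\{L,1/(2\eta)\}$.

**Assumption 2.2.** There are $\theta^*\in\Theta$, $\mu>0$ and an invertible matrix $A$ such that, on $\Theta$,

$$\langle h(\theta),\theta-\theta^*\rangle\ge\mu|\theta-\theta^*|^2,\qquad |h(\theta)-A(\theta-\theta^*)|\le L|\theta-\theta^*|^2.$$

**Assumption 2.3.** Each $\pi_\theta$ has a positive density $p_\theta$ with respect to $\pi=\pi_{\theta^*}$, with $p_{\theta^*}=1$. For all $\theta,\theta'\in\Theta$, all $x$ and all measurable $B$,

$$|P_\theta(x,B)-P_{\theta'}(x,B)|\le L|\theta-\theta'|,\qquad |\log p_\theta(x)-\log p_{\theta'}(x)|\le L|\theta-\theta'|.$$

The law of $x_0$ is at most $L\pi$.

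**Remark 1.** Assumption 2.1 holds for ridge-regularized logistic regression with bounded features, for small $\eta$ and a large ball $\Theta$. The condition on $p_\theta$ holds for Gibbs laws whose potential is Lipschitz in $\theta$ uniformly in $x$. It implies $C^{-1}\pi\le\pi_\theta\le C\pi$. On a countable space, $x_0$ may be any state of positive mass.

**Theorem 2.1 (Inference above the threshold).** *Let Assumptions 2.1–2.3 hold, together with one of the following conditions.*

- **(R)** *Each $P_\theta$ is reversible with respect to $\pi_\theta$, and $n^{-(1-a)}\log(1/\alpha(n))\to\infty$.*
- **(G)** *$n^{-2(1-a)/a}\log(1/\alpha(n))\to\infty$.*

*Then $\theta_n\to\theta^*$ almost surely, and for every $p<\infty$ and $n\ge2$,*

$$\|\theta_n-\theta^*\|_p\le C_p\,n^{-a/2}(\log n)^{C}. \tag{2.1}$$

*If also $a>1/2$, then (1.2) holds and*

$$\mathbb E|\hat\Sigma_n-\Sigma|\lesssim(\log n)^C\Big(n^{-1/(2\beta)}+n^{(1/\beta-(1-a))/2}\Big). \tag{2.2}$$

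*In that case (1.4) has asymptotically exact coverage whenever $w^\top\Sigma w>0$.*

**Remark 2.** With $\beta=2/(1-a)$, the bound (2.2) is $n^{-(1-a)/4}$ up to logarithms. This is the exponent that Roy and Balasubramanian (2023) obtain under geometric drift.

**Remark 3 (State-independent data).** If $P_\theta$ does not depend on $\theta$, then (R) or (G) can be replaced by the condition that $\alpha(n)=O(n^{-q})$ for every $q$. The same proof applies, with the logarithmic factors replaced by $n^\iota$ for any $\iota>0$.

**Theorem 2.2 (Failure at the threshold).** *There are models with $d=1$ and $F(\theta;x)=(\theta-y_x)^2/2$, with reversible kernels, $\pi_\theta\equiv\pi$ and $x_0\sim\pi$, that satisfy Assumptions 2.1–2.3 and have the following properties.*

*(a) For every $a\in(0,1)$, $\eta\in(0,1/2]$ and $\varepsilon\in(0,1)$, one such model has $\alpha(n)\le C\exp(-cn^{1-a})$, while the event*

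$$\limsup_n\theta_n\le\theta^*-1 \tag{2.3}$$

*has probability at least $1-\varepsilon$. The coverage of (1.4) for $\theta^*$ then has limit superior at most $\varepsilon$.*

*(b) One such model has $\alpha(n)=O(n^{-q})$ for every $q$, while (2.3) has positive probability for every $a\in(0,1)$ and every $\eta\in(0,1/2]$.*

The next result shows that reversibility cannot be removed from (R).

**Theorem 2.3 (Nonreversible data).** *Let $a\in(0,1)$, $\eta\in(0,1/2]$ and $\zeta=\min\{1,2(1-a)\}$. There is a model with $d=1$ and quadratic loss that satisfies Assumptions 2.1–2.3 and $\alpha(n)\le C\exp(-cn^\zeta)$, and in which $\theta_n\ge\theta^*+1/2$ for all $n$, almost surely.*

## 3 Examples

We describe the models here and analyze them in Appendices D and E. In both, $H(\theta,x)=\theta-y_x$.

### 3.1 Reversible: a ratchet

The states are $j=0,1,2,\dots$, with $\pi(j)=2^{-j-1}$. Let $y_0=5$ and $y_j=(-1)^j$ for $j\ge1$, and take $\Theta=[-1,5]$. Then $h(\theta)=\theta-7/3$.

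Fix $\kappa\in(0,1)$ and a nondecreasing sequence $T_j\ge3$. Let $s:\mathbb R\to[\kappa,1]$ be smooth with period $4$, equal to $1$ on $[1/2,3/2]$ and to $\kappa$ on $[-3/2,-1/2]$. Put

$$P_\theta(j,j+1)=\frac{s((-1)^j\theta)}{2T_j},\qquad P_\theta(j+1,j)=\frac{s((-1)^j\theta)}{T_j}, \tag{3.1}$$

with the remaining mass on the diagonal. Detailed balance with respect to $\pi$ and Assumptions 2.1–2.3 are immediate.

While the chain waits at $j$, SGD moves toward $y_j$. This opens the edge to $j+1$ and nearly closes the edge to $j-1$. If the waits are long enough, the chain climbs forever, although every frozen chain is pulled toward $0$.

**Remark 4.** Take $T_j=3(j+1)^{a_c/(1-a_c)}$ with $a_c\in(1/2,1)$, and $\kappa$ small. By (D.1) and Theorem 2.1, (1.2) holds for $a>a_c$. By Lemma D.1, SGD is inconsistent for $a<a_c$. So no condition on the kernels that guarantees (1.2) for all $a\in(1/2,1)$ can cover this model.

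### 3.2 Nonreversible: a conveyor

The states are $*,0,1,2,\dots$. Let $y_*=-1$, $y_0=3$ and $\Theta=[-1,3]$. Define $z_0=1$ and $z_k=z_{k-1}+\eta_k(y_k-z_{k-1})$. Here $y_k=3$ until $z$ reaches $[2,\infty)$, then $y_k=0$ until $z$ reaches $(-\infty,1]$, and so on. Thus $z_k\in[1/2,5/2]$ and $\eta_k\le|z_k-z_{k-1}|\le3\eta_k$.

For a small $\delta>0$ and $j\ge0$, put

$$\pi_\theta(j)=\delta\exp\Big(|\theta-z_j|-\sum_{k=1}^j|z_k-z_{k-1}|\Big),\qquad P_\theta(j,j+1)=e^{-2|\theta-z_j|},$$

$$P_\theta(*,j)=\frac{\pi_\theta(j)-\pi_\theta(j-1)P_\theta(j-1,j)}{\pi_\theta(*)}. \tag{3.2}$$

The subtracted term is absent when $j=0$. The remaining mass of $\pi_\theta$, and of each row of $P_\theta$, is placed on $*$.

## 4 Conclusion and Future Work

Under Assumptions 2.1–2.3 and reversibility, online inference with $a>1/2$ is valid when $\log(1/\alpha(n))$ outgrows the accumulated step size. It can fail when the two have the same order.

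Three questions remain open. For nonreversible kernels, our sufficient and insufficient exponents do not match. We have not treated unbounded gradients or unbounded scores. Finally, we have not tracked the dependence of the constants on the dimension.

## A Auxiliary results from literature

We use three standard martingale facts; see Hall and Heyde (1980, Chapters 2–3).

1. *Burkholder's inequality.* For martingale differences $d_k$ and $p\ge2$, $\|\sum d_k\|_p^2\le C_p\sum\|d_k\|_p^2$.
2. *Martingale CLT.* Suppose a martingale difference array is bounded by constants tending to zero, and its summed conditional covariances converge in probability to a constant matrix $S$. Then its row sums converge in law to $N(0,S)$.
3. *Ville's inequality.* A nonnegative supermartingale started at $1$ reaches level $\lambda$ with probability at most $1/\lambda$.

Write $\gamma_{j,k}=\sum_{j<i\le k}\eta_i$. For $c>0$ and $b\ge1$,

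$$\gamma_{j,k}\le\frac{(k-j)\eta_k}{1-a},\qquad \sum_{j=1}^ke^{-c\gamma_{j,k}}\eta_j^b\lesssim\eta_k^{b-1}. \tag{A.1}$$

The first bound holds because the average step over $(j,k]$ is at most the average over $(0,k]$. For the second, split the sum at $k/2$ and use $\gamma_{j,k}\ge(k-j)\eta_k$.

## B Proof details for Theorem 2.1

The main new ingredient is the following lemma, proved in Appendix C.

**Lemma B.1 (Containment).** *Under Assumptions 2.1 and 2.3 and either (R) or (G), for every $q$ there is $C_q$ such that, for all $n\ge1$ and measurable $B$,*

$$\mathbb P(x_n\in B)\le C_q\big(n^2\pi(B)^{1/(2d+2)}+n^{-q}\big).$$

For state-independent data this bound is trivial, since $\mathbb P(x_n\in B)\le L\pi(B)$. The rest of this appendix uses only Lemma B.1 and the superpolynomial decay of $\alpha$. It therefore also proves Remark 3.

**Lemma B.2.** *Let $g(\theta,x)$ be bounded by $1$ and $1$-Lipschitz in $\theta$, and put $\bar g=g-\pi_\theta g(\theta,\cdot)$. Then $P_\theta^j\bar g$ is $C(j+1)$-Lipschitz in $\theta$. For $N\ge1$ and $\delta\in(0,1)$,*

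$$\pi\Big\{x:\sup_\theta|P_\theta^N\bar g(\theta,x)|>\delta\Big\}\le C(N/\delta)^{d+1}\alpha(N).$$

*Proof.* For the Lipschitz bound, change one factor $P_\theta$ at a time, and use $|p_\theta-p_{\theta'}|\le C|\theta-\theta'|$. For fixed $\theta$, the definition of $\alpha$ gives $\pi|P_\theta^N\bar g|\le C\alpha(N)$. Apply Markov's inequality at level $\delta/2$ on a net of mesh $c\delta/N$ in $\Theta$. ∎

Fix a large horizon $n$ and let $N=\lceil(\log n)^{2/(1-a)}\rceil$. For Remark 3, take instead an arbitrarily small power of $n$. In both cases $\alpha(N)=O(n^{-q})$ for every $q$. We write $X\lessapprox Y$ for $X\le CN^CY$. All time indices below are at most $n$.

**1. Gradient noise from Markovian sampling.** For $g$ as in Lemma B.2, set $u=\sum_{j<N}P_\theta^j\bar g$ and $v=u-\bar g$. Then $P_\theta u=v+P_\theta^N\bar g$, and hence

$$\bar g(\theta_{k-1},x_k)=e_k+v_{k-1}-v_k+r_k, \tag{B.1}$$

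where $v_k=v(\theta_k,x_k)$ and

$$e_k=u(\theta_{k-1},x_k)-P_{\theta_{k-1}}u(\theta_{k-1},x_{k-1}),$$

$$r_k=P^N_{\theta_{k-1}}\bar g(\theta_{k-1},x_{k-1})+v(\theta_k,x_k)-v(\theta_{k-1},x_k).$$

The $e_k$ are martingale differences, and $|e_k|+|v_k|+|r_k|\lessapprox1$.

The first term of $r_k$ is bounded by $2$. By Lemmas B.1 and B.2, it exceeds $1/n$ in absolute value with probability at most $C_qk^{-q}$, for every $q$. The rest of $r_k$ is $O(N^2\eta_k)$. Therefore

$$\|r_k\|_p\lessapprox\eta_k\qquad\text{for every }p<\infty.$$

A decomposition of the same form, with the same bounds, holds for $\bar g(\theta_{k-1},x_{k-1})$. Indeed, this differs from $\bar g(\theta_{k-1},x_k)$ by the telescoping term $\bar g(\theta_{k-1},x_{k-1})-\bar g(\theta_k,x_k)$ plus $O(\eta_k)$.

From now on, $u,e_k,v_k,r_k$ refer to $g=H$, treated coordinatewise.

**2. Optimization bounds.** Let $\Delta_k=\theta_k-\theta^*$. We use the perturbed iterate $Y_k=\Delta_k-\eta_{k+1}v_k$, as in Roy and Balasubramanian (2023). By (B.1),

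$$Y_k=Y_{k-1}-\eta_k\big(h(\theta_{k-1})+e_k+r_k'\big),\qquad r_k'=r_k+(\eta_{k+1}/\eta_k-1)v_k,$$

and $\|r_k'\|_p\lessapprox\eta_k$. Since $|Y_{k-1}-\Delta_{k-1}|\lessapprox\eta_k$, Assumption 2.2 gives

$$|Y_k|^2\le e^{-2\mu\eta_k}|Y_{k-1}|^2-2\eta_k\langle Y_{k-1},e_k\rangle+\eta_kw_k,\qquad\|w_k\|_p\lessapprox\eta_k.$$

Fix $p\ge2$ and put $Q=\max_{0\le k\le n}\||Y_k|^2\|_p/\eta_{k+1}$. Iterate the last inequality. Burkholder's inequality and (A.1) give

$$\||Y_k|^2\|_p\lessapprox\eta_k+\Big(Q\sum_{j\le k}e^{-4\mu\gamma_{j,k}}\eta_j^3\Big)^{1/2}\lessapprox\eta_k(1+\sqrt Q).$$

Thus $Q\lessapprox1$, and $\|\Delta_k\|_p\lessapprox\eta_{k+1}^{1/2}$. This proves (2.1). Almost sure convergence follows by taking $p$ large and applying the Borel–Cantelli lemma.

**3. Conditional covariances.** Assume from here on that $a>1/2$. We have $\mathbb E[e_ke_k^\top\mid\mathcal F_{k-1}]=\Phi(\theta_{k-1},x_{k-1})=:\Phi_k$, where

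$$\Phi=P_\theta(uu^\top)-(P_\theta u)(P_\theta u)^\top.$$

Both $|\Phi|$ and the Lipschitz constant of $\Phi$ in $\theta$ are $\lessapprox1$. At $\theta^*$ we have $u=\xi+v$ and $Pu=v+P^N\xi$, so

$$|\pi\Phi(\theta^*,\cdot)-S|\lesssim N\alpha(N)+\sum_{j\ge N}\alpha(j)\lesssim 1/n.$$

For the last step, bound the sum by $\alpha(N)^{1/2}\sum_j\alpha(j)^{1/2}$, using that $\alpha$ is nonincreasing.

Let $0\le\omega_k\le C/n$ be deterministic weights with $\sum_{k\le n}\omega_k=1$ and $\sum_{k<n}|\omega_{k+1}-\omega_k|\le Cn^{-a}$. Apply Step 1 to $\Phi$ and sum with these weights. The martingale part is $\lessapprox n^{-1/2}$ in $L^2$, and the telescoping and remainder parts are $\lessapprox n^{-a}$. Also, $\pi_\theta\Phi(\theta,\cdot)$ has Lipschitz constant $\lessapprox1$. Step 2 now gives

$$\mathbb E\Big|\sum_{k\le n}\omega_k\Phi_k-S\Big|\lessapprox n^{-a/2}. \tag{B.2}$$

**4. The central limit theorem.** By (1.1), (B.1) and Assumption 2.2,

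$$A\Delta_{k-1}=\frac{\Delta_{k-1}-\Delta_k}{\eta_k}-e_k-(v_{k-1}-v_k)-r_k+O(|\Delta_{k-1}|^2).$$

Sum by parts, using Step 2 and $\eta_{k+1}^{-1}-\eta_k^{-1}\lesssim k^{a-1}$. For $0\le i<j\le n$, this gives

$$\Big\|\sum_{k=i+1}^j(A\Delta_k+e_k)\Big\|_2\lessapprox n^{a/2}+\gamma_{i,j}. \tag{B.3}$$

For $(i,j)=(0,n)$ the left side is therefore $o(\sqrt n)$. The martingale CLT, with (B.2) for $\omega_k=1/n$, proves (1.2). We also obtain $\|\bar\theta_n-\theta^*\|_2\lessapprox n^{-1/2}$.

**5. The covariance estimator.** The points $\lfloor m^\beta\rfloor$ divide $\{1,\dots,n\}$ into $M\asymp n^{1/\beta}\lesssim n^{1-a}$ blocks. Each has length $O(n/M)$, and $D_n=\sum_il_i\asymp n^2/M$. Put

$$E_i=\sum_{k=t_i}^ie_k,\qquad S_n=D_n^{-1}\sum_{i\le n}E_iE_i^\top.$$

Let $U_m$ be the sum of $E_iE_i^\top-\sum_{k=t_i}^i\Phi_k$ over $i$ in block $m$. The $U_m$ are martingale differences. Burkholder's inequality with $p=4$ gives $\|U_m\|_2\lessapprox(n/M)^2$. Hence $\|D_n^{-1}\sum_mU_m\|_2\lessapprox M^{-1/2}$.

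The rest of $S_n$ is $\sum_k\omega_k\Phi_k$, with $\omega_k=\#\{i\le n:t_i\le k\le i\}/D_n$. These weights are $O(1/n)$ and monotone on each block, so (B.2) applies. Therefore $\mathbb E|S_n-S|\lessapprox M^{-1/2}$.

Next, write $A(\sum_{k=t_i}^i\theta_k-l_i\bar\theta_n)=-E_i+Z_i$. By (B.3) and the Cauchy–Schwarz inequality,

$$\mathbb E|Z_i|^2\lessapprox n^a+l_i\sum_{k=t_i}^i\eta_k^2+\frac{l_i^2}n.$$

Since $\sum_k\eta_k^2<\infty$, it follows that

$$\varrho:=D_n^{-1}\sum_i\mathbb E|Z_i|^2\lessapprox Mn^{a-1}+M^{-1}.$$

Finally,

$$\mathbb E|A\hat\Sigma_nA^\top-S_n|\le2(\varrho\,\mathbb E\operatorname{tr}S_n)^{1/2}+\varrho\lessapprox(Mn^{a-1})^{1/2}+M^{-1/2}.$$

This proves (2.2). The coverage statement follows from Slutsky's lemma. ∎

## C Proof of Lemma B.1

Let $d\theta$ denote the uniform probability measure on $\Theta$, and put $\Lambda(d\theta,dx)=d\theta\,\pi_\theta(dx)$. A sampling step preserves $\Lambda$ exactly, while a gradient step distorts it by a factor $1+O(\eta_k)$. To exploit this, we first give the iterates a density.

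### C.1 A smoothed process

Fix $0\le s<n$. Start the recursion at time $s$ from any random pair $(\theta_s,x_s)$ such that the law of $x_s$ is at most $L\pi$. For $0<\epsilon\le1/(2n)$, set

$$\sigma_k=\epsilon\exp(-L\gamma_{k,n}).$$

Let $U_s,\dots,U_n$ be independent and uniform on $\Theta$, and write $\tau_{k,x}(\theta)=\theta-\eta_kH(\theta,x)$. Define $\tilde x_s=x_s$ and $\tilde\theta_s=(1-\sigma_s)\theta_s+\sigma_sU_s$. For $k>s$, let

$$\tilde x_k\sim P_{\tilde\theta_{k-1}}(\tilde x_{k-1},\cdot),\qquad\tilde\theta_k=(1-\sigma_k)\tau_{k,\tilde x_k}(\tilde\theta_{k-1})+\sigma_kU_k.$$

By convexity, $\tilde\theta_k\in\Theta$.

Couple the two sampling steps maximally. As long as the data agree,

$$|\tilde\theta_k-\theta_k|\le\operatorname{diam}(\Theta)\sum_{j=s}^k\sigma_je^{L\gamma_{j,k}}\le Cn\epsilon.$$

Assumption 2.3 therefore gives

$$\mathbb P(\tilde x_n\ne x_n)\le Cn^2\epsilon. \tag{C.1}$$

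Let $f_k$ and $g_k$ be the $\Lambda$-densities of $(\tilde\theta_k,\tilde x_k)$ and $(\tilde\theta_{k-1},\tilde x_k)$. The following bounds show inductively that they exist. First, $\|f_s\|_\infty\le C\sigma_s^{-d}$. Second, invariance of $\pi_\theta$ gives $\|g_k\|_\infty\le\|f_{k-1}\|_\infty$. Third, $f_k=\mathcal T_kg_k$, where

$$\mathcal T_kg(\theta',x)=\sigma_k^{-d}\int\mathbf 1\{(1-\sigma_k)\tau_{k,x}(\theta)\in\theta'-\sigma_k\Theta\}\,\frac{p_\theta(x)}{p_{\theta'}(x)}\,g(\theta,x)\,d\theta.$$

By Assumption 2.1, the map $(1-\sigma_k)\tau_{k,x}$ is injective, and its inverse has Lipschitz constant at most $e^{2(\sigma_k+L\eta_k)}$. So the indicator selects a set of measure at most $\sigma_k^de^{2d(\sigma_k+L\eta_k)}$. On that set $|\theta-\theta'|\le C(\eta_k+\epsilon)$, which controls the ratio of densities. Hence $\mathcal T_k1\le e^{C(\eta_k+\epsilon)}$.

The operator $\mathcal T_k$ is positive and preserves $\Lambda$-integrals. By Cauchy–Schwarz, $(\mathcal T_kg)^2\le(\mathcal T_k1)\,\mathcal T_k(g^2)$. Thus, with norms taken under $\Lambda$,

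$$\|f_k\|_\infty\le e^{C(\eta_k+\epsilon)}\|g_k\|_\infty,\qquad\|f_k\|_2^2\le e^{C(\eta_k+\epsilon)}\|g_k\|_2^2. \tag{C.2}$$

Since $n\epsilon\le1$, we conclude that

$$\max_{s\le k\le n}\|f_k\|_\infty\le C\epsilon^{-d}e^{C_1\gamma_{s,n}}. \tag{C.3}$$

Combine (C.1) and (C.3) with $\epsilon=\pi(B)^{1/(d+1)}$ to get

$$\mathbb P(x_n\in B)\le Cn^2e^{C_1\gamma_{s,n}}\pi(B)^{1/(d+1)}. \tag{C.4}$$

If this $\epsilon$ exceeds $1/(2n)$, the bound is trivial. If $\pi(B)=0$, let $\epsilon\downarrow0$. It remains to remove the exponential factor when $s=0$.

### C.2 The reversible case

Take $s=0$. Fix $\theta$ and $k<n$, and let $f=f_k(\theta,\cdot)$ and $f^\circ=f-\pi_\theta f$. Write $\|\cdot\|_\theta$ for the norm of $L^2(\pi_\theta)$. Since $P_\theta$ is self-adjoint,

$$\|P_\theta^nf^\circ\|_\theta^2=\pi_\theta(f^\circ P_\theta^{2n}f^\circ)\le\|f\|_\infty^2\,\alpha(2n).$$

Suppose that $\|f^\circ\|_\theta\ge\epsilon^{-d}$. Jensen's inequality for the spectral measure of $f^\circ$, together with (C.3), gives

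$$\frac{\|P_\theta f^\circ\|_\theta^2}{\|f^\circ\|_\theta^2}\le\left(\frac{\|P_\theta^nf^\circ\|_\theta^2}{\|f^\circ\|_\theta^2}\right)^{1/n}\le\big(Ce^{2C_1\gamma_{0,n}}\alpha(2n)\big)^{1/n}.$$

This is where the threshold enters. We have $\gamma_{0,n}\asymp n\eta_n\asymp n^{1-a}$. So under (R), for any prescribed $R$, the right side is at most $e^{-R\eta_n}$ once $n\ge n_0(R)$. The number $n_0(R)$ does not depend on $\epsilon$. Allowing also for the case $\|f^\circ\|_\theta<\epsilon^{-d}$, we obtain

$$\|P_\theta f^\circ\|_\theta^2\le e^{-R\eta_n}\|f^\circ\|_\theta^2+\epsilon^{-2d}. \tag{C.5}$$

By reversibility, $g_{k+1}(\theta,\cdot)=\pi_\theta f+P_\theta f^\circ$, and the two summands are orthogonal. As a function of $\theta$, $\pi_\theta f$ is the density of $\tilde\theta_k$, which is at most $\sigma_k^{-d}$ by construction. Integrate (C.5) over $\theta$ and use (C.2):

$$\|f_{k+1}\|_2^2\le e^{C(\eta_{k+1}+\epsilon)}\big(e^{-R\eta_n}\|f_k\|_2^2+2\sigma_k^{-2d}\big).$$

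Iterating from $\|f_0\|_2^2\le C\sigma_0^{-d}$ gives

$$\|f_n\|_2^2\le C\epsilon^{-2d}\sum_{k=0}^{n-1}\exp\big(C_2\gamma_{k,n}-R\eta_n(n-1-k)\big),$$

where $C_2$ does not depend on $R$. Choose $R=C_2/(1-a)$. By (A.1), every summand is then bounded by a constant, so $\|f_n\|_2\le C\sqrt n\,\epsilon^{-d}$.

By Cauchy–Schwarz and (C.1),

$$\mathbb P(x_n\in B)\le C\sqrt n\,\epsilon^{-d}\pi(B)^{1/2}+Cn^2\epsilon.$$

Take $\epsilon=\pi(B)^{1/(2d+2)}$, treating the extreme cases as before. This proves the lemma for $n\ge n_0(R)$. Smaller $n$ are covered by (C.4).

### C.3 The general case

Assume (G), and let $n$ be large. Put $N=\lfloor c_0\eta_n^{-1/2}\rfloor$, $I=\lfloor\log^2n\rfloor$ and $s_i=n-iN$ for $0\le i\le I$. Then $s_I\ge n/2$ and $\gamma_{s_I,n}\le1$.

Start from $(\theta,x)$ at time $s_i$, $i\ge1$. Coupling with the frozen chain shows that the law of $x_{s_{i-1}}$ is within $CN^2\eta_n$ of $P_\theta^N(x,\cdot)$ in total variation. Choose $c_0$ so that this is at most $1/2$.

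Define

$$\psi_i(x)=\sup_\theta\,\mathbb P(x_n\in B\mid\theta_{s_i}=\theta,\ x_{s_i}=x).$$

The conditional probability is continuous in $\theta$, by the coupling used for (C.1). So the supremum can be taken over a countable set, and is approached by measurable choices $\theta=\theta(x)$. Applying (C.4) from time $s_i$ gives

$$\sup_\theta\pi_\theta\psi_i\le b:=Cn^2\pi(B)^{1/(d+1)}.$$

For $1\le i\le I$, let

$$G_i=\{x:\sup_\theta P_\theta^N\psi_{i-1}(x)\le b+n^{-q}\}.$$

Lemma B.2 gives $\pi(G_i^c)\le n^{C_q}\alpha(N)$. Since $N\asymp n^{a/2}$, condition (G) implies $\log(1/\alpha(N))/n^{1-a}\to\infty$. So (C.4), applied from time $0$, yields $\mathbb P(x_{s_i}\notin G_i)\le\exp(-n^{1-a})$ for large $n$.

Let $m_i$ be the supremum, over starting points at time $s_i$, of the probability that $x_n\in B$ and $x_{s_j}\in G_j$ for all $1\le j\le i$. For $i\ge1$, only starting points with $x\in G_i$ contribute. From such a point, the probability is at most the expectation of $\min\{\psi_{i-1},m_{i-1}\}$ at $x_{s_{i-1}}$. Comparing with the frozen chain,

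$$m_i\le b+n^{-q}+m_{i-1}/2.$$

Since $m_0\le1$, we conclude that

$$\mathbb P(x_n\in B)\le2b+2n^{-q}+2^{-I}+I\exp(-n^{1-a}).$$

This proves Lemma B.1. ∎

## D Proof of Theorem 2.2

We use the model (3.1).

**1. Mixing of the frozen chains.** Let $|f|\le1$ and $J\ge1$. Write $2^{-j/2}(f(j)-f(0))$ as a convolution of the terms $2^{-i/2}(f(i+1)-f(i))$ with the sequence $(2^{-m/2})_{m\ge1}$. Young's inequality gives

$$\sum_{j\le J}\pi(j)(f(j)-f(0))^2\le6\sum_{i<J}\pi(i)(f(i+1)-f(i))^2.$$

Let $\mathcal E_\theta(f)=\sum_i\pi(i)P_\theta(i,i+1)(f(i+1)-f(i))^2$ be the Dirichlet form. It follows that

$$\operatorname{Var}_\pi f\le\frac{12T_J}\kappa\,\mathcal E_\theta(f)+2^{1-J}.$$

The kernel holds with probability at least $1/2$, so it is a positive semidefinite operator. Hence $\operatorname{Var}_\pi(P_\theta f)\le\operatorname{Var}_\pi f-\mathcal E_\theta(f)$. Iterating these two inequalities gives

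$$\alpha(n)^2\le2^{1-J}+\exp\big(-\kappa n/(12T_J)\big)\qquad\text{for every }J\ge1. \tag{D.1}$$

**2. Escape under feedback.**

**Lemma D.1.** *Suppose that $T_{j+1}\le DT_j$ for all $j$. Given $\varepsilon\in(0,1)$, set*

$$\kappa=\frac{\varepsilon}{128D},\qquad C_*=\frac{8+4\log(2/\varepsilon)}\kappa,\qquad R_j=\frac{\eta T_j}{((j+1)T_{2j})^a}.$$

*If $x_0=j_0$ and $R_j\ge(6C_*+1)/\kappa$ for all $j\ge j_0$, then $\mathbb P(x_n\to\infty)\ge1-\varepsilon$.*

*Proof.* At state $j$, the probability of a jump in one step lies between $\kappa/(2T_j)$ and $2D/T_j$. Let $\tau_i$ be the time of the $i$th jump, with $\tau_0=0$, and let $J_i=x_{\tau_i}$. Call $i$ *good* if

$$J_i\ge j_0+i/2\qquad\text{and}\qquad\tau_i\le C_*\,i\,T_{j_0+i}.$$

*The jump after a good index is unlikely to be downward.* Suppose that $i$ is good, and put $j=J_i$ and $m=\lfloor\kappa T_j\rfloor$. Since $j_0+i\le2j$, we have $\tau_i+m\le2C_*(j+1)T_{2j}$. Therefore

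$$\gamma_{\tau_i,\tau_i+m}\ge\frac{\kappa R_j-1}{2C_*}\ge3.$$

A jump occurs in the next $m$ steps with probability at most $2D\kappa$. If none occurs, the iterate is then within $6e^{-3}<1/2$ of $y_j$, and stays so until the next jump. During that time, the ratio of downward to upward jump probabilities is at most $2D\kappa$. So the next jump is downward with conditional probability at most $p=4D\kappa$.

*Few jumps are downward.* Let $N_i$ count the downward jumps, among the first $i$, that follow a good index. Then $p^{-N_i}2^{-i}$ is a supermartingale. If $N_i>i/4$, it is at least $(16p)^{-N_i}\ge1/(16p)$. By Ville's inequality, $N_i\le i/4$ for all $i$, except with probability at most $16p=\varepsilon/2$.

*The waits are not too long.* Put $W_i=\kappa(\tau_i-\tau_{i-1})/(2T_{J_{i-1}})$. Given $\mathcal F_{\tau_{i-1}}$, we have $\mathbb P(W_i>t)\le e^{1-t}$, and so $\mathbb Ee^{W_i/2}\le1+e\le e^2$. Apply Ville's inequality to $\exp\sum_{k\le i}(W_k/2-2)$. Except with probability at most $\varepsilon/2$,

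$$\sum_{k\le i}W_k\le\big(4+2\log(2/\varepsilon)\big)\,i\qquad\text{for all }i.$$

Since $J_k\le j_0+i$ for $k\le i$, this gives $\tau_i\le C_*iT_{j_0+i}$.

The index $0$ is good. Outside the two exceptional events, induction shows that every index is good. Hence $J_i\to\infty$. ∎

If $x_n\to\infty$, then $y_{x_n}\le1$ eventually, so $\limsup_n\theta_n\le1$. Since $\theta^*=7/3$, this implies (2.3).

**3. Proof of (a).** Take $T_j=K(j+1)^r$, with $r=a/(1-a)$ and $D=2^r$. Since $r=a(r+1)$,

$$R_j\ge\eta K^{1-a}2^{-ra}\qquad\text{for all }j.$$

The constants $\kappa$ and $C_*$ do not depend on $K$. For large $K$, Lemma D.1 therefore applies to every initial state. Taking $J=\lceil n^{1-a}\rceil$ in (D.1) gives $\alpha(n)\le C\exp(-cn^{1-a})$.

The iterates lie in $[-1,5]$, so $\hat\Sigma_n\le36\max_{i\le n}l_i=o(n)$. The length of (1.4) thus tends to zero. On the event (2.3), the interval eventually misses $\theta^*$.

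**4. Proof of (b).** Take $T_j=3\exp(\log^2(j+1))$, $D=3$ and $\varepsilon=1/2$. For every $a<1$ and $\eta>0$ we have $R_j\to\infty$. So Lemma D.1 applies to all large initial states, and these have positive mass under $\pi$.

In (D.1), take $J+1=\lfloor\exp\sqrt{(\log n)/2}\rfloor$ for large $n$. Then $T_J\le3\sqrt n$ and $J/\log n\to\infty$, so $\alpha$ decays faster than every power. ∎

## E Proof of Theorem 2.3

We use the model (3.2).

**1. Assumptions and failure.** The triangle inequality gives $\pi_\theta(j)P_\theta(j,j+1)\le\pi_\theta(j+1)$. Also $\pi_\theta(j)\le C\delta\exp(-cj^{1-a})$. So for small $\delta$, $P_\theta$ is a transition kernel, and it preserves $\pi_\theta$ by construction. Assumptions 2.1 and 2.3 follow from the formulas and this summable bound.

The mean field is

$$h(\theta)=\theta+1-\sum_{j\ge0}\pi_\theta(j)(y_j+1).$$

The sum is positive and $O(\delta)$, has Lipschitz constant $O(\delta)$, and is smooth on $[-1,1/2)$. Thus Assumption 2.2 holds for small $\delta$, with $\theta^*\in(-1,0)$.

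Start from $(\theta_0,x_0)=(1,0)$. Since $P_{z_j}(j,j+1)=1$, we have $x_n=n$ and $\theta_n=z_n\ge1/2$ for every $n$.

**2. Frozen chains return quickly to $*$.** Fix $\theta$ and a window $j\le i<j+m$, and write $\eta'=\eta_{j+m}$. Each monotone sweep of $z$ uses total step size at least $1/3$. By (A.1), the window meets at most $2+Cm\eta'$ sweeps. In each sweep, at most $1+2r/\eta'$ indices of the window satisfy $|z_i-\theta|\le r$.

Take $r=c\min\{1,m\eta'\}$ with $c$ small. For large $m$, uniformly in $j$, at most $m/2$ indices are then this close to $\theta$. Hence

$$\sum_{i=j}^{j+m-1}|\theta-z_i|\ge cm\min\{1,m\eta_{j+m}\}.$$

For $j\le m^2$, the right side is at least $cm^\zeta$. The states $j>m^2$ have total mass at most $C\delta\exp(-cm^{2(1-a)})$. So the frozen stationary chain avoids $*$ at $m$ given consecutive times with probability at most

$$C\delta\exp(-cm^\zeta), \tag{E.1}$$

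where $C$ and $c$ do not depend on $\theta$ or $\delta$.

**3. Mixing.** Start the frozen chain at $*$. Let $\nu_i$ be the law of $x_i$ restricted to the event of no return to $*$ at times $1,\dots,i$, and let $b_i$ be its mass. Then $b_0=1$, and (E.1) gives $b_i\le C\delta e^{-ci^\zeta}$ for $i\ge1$. With $u_m=P_\theta^m(*,*)$, decomposing at the last visit to $*$ gives

$$P_\theta^m(*,\cdot)=\sum_{i\le m}u_{m-i}\nu_i,\qquad\pi_\theta=\pi_\theta(*)\sum_{i\ge0}\nu_i. \tag{E.2}$$

Taking total masses shows that $(u_m-u_{m-1})_{m\ge0}$, with $u_{-1}=0$, is the convolution inverse of $b$.

Consider the $\ell^1$ norm with weight $\exp(cm^\zeta/2)$. This weight is submultiplicative because $\zeta\le1$. For small $\delta$, the sequence $b$ is within $1/2$ of the convolution identity in this norm, so its inverse has norm at most $2$. Since $\pi_\theta(*)=1/\sum_ib_i$, it follows that

$$|u_m-\pi_\theta(*)|\le2\exp(-cm^\zeta/2).$$

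By (E.2), $P_\theta^m(*,\cdot)$ is within $C\exp(-c'm^\zeta)$ of $\pi_\theta$ in total variation. Finally, start the chain from $\pi_\theta$ and condition on its first visit to $*$. By (E.1), this visit occurs by time $n/2$, except with probability at most $C\exp(-c''n^\zeta)$. Hence $\alpha(n)\le C\exp(-cn^\zeta)$ for suitable constants. ∎
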